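\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\reals{\mathbb{R}}
\def\Tr{{\rm Tr}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\one{\mathbf{1}}
\def\cV{\mathcal{V}}
\def\cF{\mathcal{F}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Optimal Rank Aggregation from Arbitrary Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preference data often come as partial orders, whose likelihood under the Plackett-Luce model is hard to evaluate. Rank-breaking avoids the difficulty by keeping only certain relations, and can lose all of the information. We show that efficient computation costs at most a constant factor in accuracy, whatever the shapes of the partial orders. We first determine the Fisher information of every shape at every parameter, up to constants that depend only on the dynamic range. The information is carried by the nodes outside a maximum antichain. Each is worth one sample, except near the bottom of the ranking, where we find the correct weight. We then give a polynomial-time estimator that attains this information in finite samples, and a lower bound for all estimators. On well-connected designs, these results determine the minimax rate for arbitrary partial orders with no logarithmic gap.
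\end{abstract}

\section{Introduction}

A survey seldom obtains a complete ranking from each respondent. It obtains a shortlist, a few tiers, or some other partial order. Aggregating such answers raises two questions. How much does a partial order of a given shape reveal about the population's preferences? Can an efficient algorithm extract that much?

Khetan and Oh \cite{KO16} formulated this problem for general partially ordered sets (posets) under the Plackett-Luce (PL) model. Their estimator and its generalization \cite{KO18} give up accuracy to gain speed, and use only the part of a poset that forms an ordered partition. We answer both questions for every poset.

\bigskip
{\bf Problem formulation.}
There are $d\geq3$ items, with unknown utilities
\[
\theta^*\in\Omega_b\equiv\Big\{\theta\in\reals^d:\ \sum_i\theta_i=0,\ \|\theta\|_\infty\leq b\Big\},\qquad b>0 .
\]
Each of $n$ independent users is offered a set $S_j\subseteq[d]$ of size $\kappa_j\geq2$. User $j$ ranks it by the values $u_i=\theta_i^*+Z_i$, where the $Z_i$ are independent standard Gumbel variables. Equivalently, item $i$ has an exponential clock $X_i$ of rate proportional to $e^{\theta_i^*}$, and earlier clocks are preferred.

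We count positions from the bottom, so the worst item has {\em height} $1$ and the best has height $\kappa_j$. Let $\sigma_j(m)$ be the item of height $m$, and let $R_{j,m}=\{\sigma_j(1),\ldots,\sigma_j(m)\}$. The ranking can be drawn from the top down, by choosing $\sigma_j(m)$ from $R_{j,m}$ with probabilities proportional to $e^{\theta^*_i}$.

As in \cite{KO16}, the collector fixes in advance a {\em shape} $P_j$, which is an arbitrary poset on $\kappa_j$ nodes. The user fills its nodes with the items of $S_j$ consistently with her ranking. When several fillings are consistent, we let her choose one uniformly. In other words, she draws an independent uniform linear extension $\pi_j:P_j\to[\kappa_j]$ and puts item $\sigma_j(\pi_j(v))$ at node $v$. Only the filling is observed. Its probability is the total PL probability of the rankings consistent with it, divided by the number of linear extensions. Up to this constant, that is the likelihood posed in \cite{KO16}. Computing the sum over rankings exactly is \#P-hard even at $\theta=0$ \cite{BW91}.

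\bigskip
{\bf Rank-breaking.}
Consistent pairwise rank-breaking \cite{APX14,KO16} keeps the comparisons between each {\em separator} and the items below it. A separator is a non-minimal node that is comparable to every other node. Generalized rank-breaking \cite{KO18} keeps the comparisons between the blocks of an ordered partition. Many shapes have neither structure. Both methods discard a long zigzag $v_1\succ v_2\prec v_3\succ\cdots$ entirely. We will see that a zigzag is as informative as a complete ranking, up to a constant.

\bigskip
{\bf Algorithm.}
We give each node a score, and fit $\theta$ so that every item's expected total score matches its observed total.

Consider a shape $P$ on $\kappa$ nodes, and let $h_v=\E[\pi(v)]$ be the mean height of node $v$. Uniform linear extensions can be sampled exactly in expected polynomial time \cite{Hub06}. Let $\hat h_v$ be the average height over $O(\kappa\log(n\kappa/\epsilon))$ samples. By the Chernoff bound, with probability at least $1-\epsilon$,
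\begin{equation}\label{eq:accurate}
|\hat h_v-h_v|\leq h_v/100\quad\text{for all nodes of all $n$ shapes.}
\end{equation}
We regard $\hat h$ as fixed and satisfying \eqref{eq:accurate}. The exact values $h_v$ would also do. Split the nodes into three classes,
\[
U=\{v:\hat h_v\geq0.6(\kappa+1)\},\qquad Q=\{\text{maximal nodes of }P\setminus U\},\qquad D=P\setminus(U\cup Q),
\]
and define the order-preserving score
\begin{equation}\label{eq:score}
s(v)=1\ \text{ on }U,\qquad s(v)=0\ \text{ on }Q,\qquad s(v)=-\log(e\kappa/\hat h_v)\ \text{ on }D .
\end{equation}
Let $T_j\in\reals^d$ record the score of the node that user $j$ assigns to each item, with zeros outside $S_j$. Let $u_{j,(m)}$ be the $m$-th smallest of the values $\theta_i+Z_i$, $i\in S_j$, and put
\[
\Phi_j(\theta)=\E\Big[\sum_{v\in P_j}s_j(v)\,u_{j,(\pi_j(v))}\Big].
\]
We will check that $\Phi_j$ is convex and that $\nabla\Phi_j(\theta)=\E_\theta[T_j]$. The estimator is
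\begin{equation}\label{eq:est}
\widehat\theta\in\arg\min_{\theta\in\Omega_{b+1}}\ \sum_{j=1}^n\big\{\Phi_j(\theta)-\<T_j,\theta\>\big\}.
\end{equation}
One simulation of the survey at $\theta$ gives an unbiased gradient, so no likelihood is ever evaluated.

\bigskip
{\bf Contributions.}
Theorem \ref{thm:info} gives the Fisher information of an arbitrary shape, and shows that the scores \eqref{eq:score} retain a constant fraction of it in every direction. Theorem \ref{thm:upper} turns this into a finite-sample guarantee in polynomial time, and Theorem \ref{thm:lower} gives the corresponding lower bound. Corollary \ref{cor:minimax} determines the minimax rate on well-connected designs. None of the constants depends on the shapes or on the sizes of the offerings.

\bigskip
{\bf Notations.}
We write $B=e^{2b}$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $b$. For symmetric matrices, these relations refer to the semidefinite order. Eigenvalues are listed in increasing order, and $\dagger$ denotes the pseudo-inverse. An {\em antichain} is a set of pairwise incomparable nodes, and the {\em width} of a poset is the size of a maximum antichain. An {\em up-set} contains every node above any of its members. Its complement is a {\em down-set}. In particular, $U$ is an up-set, $Q$ is an antichain, and $D$ is a down-set.

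\section{Comparison Graph and the Graph Laplacian}

The information in a node near the bottom depends on which items are likely to fall there. The comparison graph must therefore depend on $\theta$. Fix any maximum antichain $A_j$ of $P_j$, and let $k_v=\max\{2,\lceil h_v\rceil\}$.

\begin{definition}[Comparison graph]
The comparison graph at $\theta$ has vertex set $[d]$ and Laplacian $L(\theta)=\sum_jL_j(\theta)$, where
\[
L_j(\theta)=\sum_{v\in P_j\setminus A_j}\frac{\log^2(e\kappa_j/k_v)}{k_v^2}\sum_{i<i'\in S_j}\P_\theta\big[i,i'\in R_{j,k_v}\big]\,(e_i-e_{i'})(e_i-e_{i'})^\top .
\]
\end{definition}

Thus each node outside the antichain contributes a clique on the items ranked at or below its mean height. For the worst case over $\Omega_b$, we use the {\em effective sample sizes}
\begin{equation}\label{eq:ell}
\ell_j=\sum_{v\in P_j\setminus A_j}\Big(\frac{k_v}{\kappa_j}\Big)^{B-1}\log^2\frac{e\kappa_j}{k_v},\qquad N=\sum_{j=1}^n\ell_j,
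\end{equation}
together with
\[
\bar L=\sum_{j=1}^n\frac{\ell_j}{\kappa_j(\kappa_j-1)}\sum_{i<i'\in S_j}(e_i-e_{i'})(e_i-e_{i'})^\top,\qquad\alpha=\frac{(d-1)\lambda_2(\bar L)}{N}\in[0,1].
\]
These are the Laplacian and the rescaled spectral gap of \cite{KO16}, with \eqref{eq:ell} in place of the number of separators.

\section{Main Results}

\subsection{The Information in a Partial Order}

Let $I_j(\theta)$ be the Fisher information matrix of the filling reported by user $j$, and let $I(\theta)=\sum_jI_j(\theta)$.

\begin{theorem}\label{thm:info}
For every shape $P_j$, every maximum antichain $A_j$, and every $\theta\in\Omega_b$,
\[
I_j(\theta)\;\asymp\;L_j(\theta)\;\asymp\;\nabla^2\Phi_j(\theta),\qquad\text{and}\qquad\Cov_\theta(T_j)\;\lesssim\;L_j(\theta).
\]
\end{theorem}

The shape matters only through the mean heights of the nodes outside a maximum antichain. The proof is in Section \ref{sec:pf_info}.

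\subsection{Upper Bound on the Achievable Error}

\begin{theorem}\label{thm:upper}
Let the offerings and shapes be arbitrary, let $\theta^*\in\Omega_b$, and put $\lambda=\lambda_2(L(\theta^*))$. If $\lambda\geq C\log^7d$, then the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:upper}
\E\|\widehat\theta-\theta^*\|_2^2\;\lesssim\;\Tr\big(I(\theta^*)^\dagger\big)+\frac{d\log^7d}{\lambda^2},\qquad
\E\|\widehat\theta-\theta^*\|_\infty^2\;\lesssim\;\frac{\log d}{\lambda}.
\end{equation}
For fixed $b$, a randomized algorithm computes $\widehat\theta$ to mean squared distance $\epsilon$ in expected time polynomial in $n$, $d$ and $1/\epsilon$.
\end{theorem}

The first term in \eqref{eq:upper} is the Cram\'er-Rao bound for the observed posets, with no relation discarded. The second term is always $O(d/\lambda)$. Since $\Tr(L^\dagger)\geq(d-1)^2/\Tr(L)$, it is absorbed by the first once $\lambda^2\geq(\log^7d)\,\Tr(L(\theta^*))/d$.

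\subsection{Lower Bound and the Minimax Rate}

The next bound applies to all estimators, including biased and inefficient ones, in a small neighborhood of any parameter.

\begin{theorem}\label{thm:lower}
Let $\theta^\circ\in\Omega_b$ and $0<\delta\leq1/\log d$. Every estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta\perp\one,\ \|\theta-\theta^\circ\|_\infty\leq\delta}\E_\theta\|\widetilde\theta-\theta\|_2^2\;\gtrsim\;\sum_{i=2}^d\frac1{\lambda_i(L(\theta^\circ))+\delta^{-2}} .
\]
If $\lambda_2(L(\theta^\circ))\geq\delta^{-2}$, the right side is of order $\Tr(I(\theta^\circ)^\dagger)$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
For arbitrary offerings and shapes with $\alpha N\geq Cd\log^7d$,
\[
\frac{d^2}{N}\;\lesssim\;\inf_{\widetilde\theta}\sup_{\theta\in\Omega_b}\E_\theta\|\widetilde\theta-\theta\|_2^2\;\leq\;\sup_{\theta\in\Omega_b}\E_\theta\|\widehat\theta-\theta\|_2^2\;\lesssim\;\frac{d^2}{\alpha N}.
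\]
If the minimal nodes of each shape form a maximum antichain, take it as $A_j$. Then $\ell_j\asymp\kappa_j-{\rm width}(P_j)$, and the upper bound holds whenever $\alpha>0$, with no condition on the sample size.
\end{corollary}

\section{The Role of the Topology of the Data}

When $\alpha$ is bounded below, the minimax risk has order $d^2/\sum_j\ell_j$. So \eqref{eq:ell} tells the designer of a survey what each question is worth. Here are some examples, with $p\leq\kappa/2$.

\begin{center}
\begin{tabular}{l|l}
shape on $\kappa$ nodes & order of the effective sample size\\ \hline
best $p$ items, ranked or unranked & $p$\\
position-$p$ ranking & $p$\\
any shape of width at most $0.9\kappa$ & $\kappa$\\
worst $p$ items, ranked or unranked & $p\,(p/\kappa)^{B-1}\log^2(e\kappa/p)$
\end{tabular}
\end{center}

A position-$p$ ranking reveals the $p$-th best item and the set of items above it. The bounds of \cite{KO16} place its effective sample size between $1$ and $p\log^2\kappa$, and the gap is interpreted there as the price of efficient computation. The correct order is $p$, and it is attained in polynomial time.

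The third row holds because at most $2y$ nodes have mean height below $y$. It includes the zigzag. In the last row, the factor $(p/\kappa)^{B-1}$ reflects how rarely a strong item appears near the bottom. The corresponding loss in the squared error bound of \cite{KO16} is a factor of at least $\kappa^{4(B-1)}$.

\section{Related Work}

For pairwise comparisons, choices, and complete rankings of subsets, the dependence of the error on a graph Laplacian goes back to \cite{NOS12,HOX14,SBB16}. Han and Xu \cite{HX25} prove uniform consistency and asymptotic normality for top-$\ell$ lists from offerings of bounded size. For pairwise data, Yang and Ma \cite{YM26} bound the entrywise error on any graph with $\lambda\gtrsim\log d$, which is a weaker condition than ours in that case.

Beyond these shapes, the closest results are \cite{KO16,KO18}. The guarantees of \cite{KO18} concern ordered partitions whose upper blocks are small relative to the offering. Ma et al.\ \cite{MYT21} evaluate the likelihood of an ordered partition by numerical integration. General posets have been handled by extracting such partitions \cite{MZM22} and by sampling consistent rankings \cite{LZL19}. We know of no earlier formula for the information in a general poset, or of an estimator shown to attain it in finite samples.

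Several of our tools are borrowed. The program \eqref{eq:est} is a method of simulated moments \cite{McF89}, with the perturbed Fenchel-Young loss of \cite{BBT20}. Matching expected ranks is discussed in \cite{HX25}. Windows, log-concavity, and the FKG inequality on the order polytope are standard in the study of linear extensions \cite{She82,Sta86,AK25,Air26}. Lemma \ref{lem:ext}(c) uses the coupling of Bubley and Dyer \cite{BD99} with different weights, an idea also used by Wilson \cite{Wil04}. The norm in Section \ref{sec:pf_upper} is modeled on that of Koch and Tataru \cite{KT01}.

\section{Discussion}

For shapes fixed in advance, polynomial-time computation costs at most a constant factor in the error once the sample is moderately large. Our constants grow quickly with $b$, and the power of $\log d$ in the sample size condition is unlikely to be sharp. We do not know whether the second term in \eqref{eq:upper} can be dropped on every design. Other noise distributions, and shapes that depend on the user's realized utilities, remain open.

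\section{Proofs}

\subsection{Proof of Theorem \ref{thm:info}}\label{sec:pf_info}

Fix a user and drop the index $j$. Fix $x\in\reals^d$, and take the clock rates to be $w_i=e^{\theta_i+b}\in[1,B]$. We may assume that $x$ is not constant on $S$, since otherwise all the quadratic forms vanish. For $m\geq2$, define
\[
V_m=\E\Big[\min_{y\in\reals}\sum_{i\in R_m}(x_i-y)^2\Big]=\frac1m\sum_{i<i'\in S}\P[i,i'\in R_m](x_i-x_{i'})^2,
\]
and put $V_1=V_2$. For $a\in\{0,1,2\}$ and a set $F$ of nodes, let
\[
t_m=\log\frac{e\kappa}m,\qquad\varphi_a(m)=\frac{t_m^aV_m}m,\qquad\Lambda(F)=\sum_{v\in F}\varphi_2(k_v).
\]
Then $x^\top L_j(\theta)x=\Lambda(A^c)$. Write $v_m=\pi^{-1}(m)$ and $g_F(m)=\P[v_m\in F]$. We begin with one lemma on the PL model and one on linear extensions.

\begin{lemma}\label{lem:pl}
For $1\leq m\leq r\leq\kappa$,
\begin{equation}\label{eq:decay}
(m/r)^B\lesssim V_m/V_r\lesssim(m/r)^{1/B}.
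\end{equation}
Consequently,
\begin{equation}\label{eq:sums}
\sum_{m\leq r}\varphi_a(m)\asymp t_r^aV_r\lesssim V_\kappa,\qquad\sum_{m>\kappa-r}\varphi_a(m)\asymp\frac r\kappa V_\kappa .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:ext}
(a) For an up-set $F$,
\[
g_F(m+1)-g_F(m)=\P[v_{m+1}\in F,\ v_m\notin F,\ v_{m+1}\succ v_m]\geq0 .
\]
(b) For every node $v$, $\E[\varphi_a(\pi(v))]\asymp\varphi_a(k_v)$.

\noindent(c) Let $\pi^m$ be obtained from $\pi$ by exchanging $v_m$ and $v_{m+1}$ if they are incomparable, and let $\pi^m=\pi$ otherwise. Every function $f$ of $\pi$ satisfies
\[
\Var f(\pi)\leq2\sum_{m<\kappa}m^2\,\E\big[(f(\pi^m)-f(\pi))^2\big].
\]
\end{lemma}

By (a), the function $g_F$ of an up-set is a nonnegative combination of the indicators $\I\{m>\kappa-r\}$. Also $\sum_mg_F(m)=|F|$. Hence (b) and \eqref{eq:sums} give
\begin{equation}\label{eq:profile}
\Lambda(F)\asymp\sum_mg_F(m)\varphi_2(m)\ \text{ for every }F,\qquad\Lambda(F)\asymp\frac{|F|}\kappa V_\kappa\ \text{ for every up-set }F.
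\end{equation}
The theorem follows from four estimates.

\begin{lemma}\label{lem:hess}
We have $\nabla\Phi(\theta)=\E_\theta[T]$. The Hessian $\nabla^2\Phi(\theta)$ is a Laplacian with nonnegative weights, and $x^\top\nabla^2\Phi(\theta)x\asymp\Lambda(Q^c)$.
\end{lemma}

\begin{lemma}\label{lem:var}
$\Var\<x,T\>\lesssim\Lambda(Q^c)$.
\end{lemma}

\begin{lemma}\label{lem:fisher}
$x^\top I_j(\theta)x\lesssim\Lambda(A^c)$.
\end{lemma}

\begin{lemma}\label{lem:anti}
$\Lambda(A^c)\lesssim\Lambda(Q^c)$.
\end{lemma}

The quantity $x^\top\nabla^2\Phi\,x$ is the derivative of $\E_\theta\<x,T\>$ in direction $x$. It therefore equals the covariance of $\<x,T\>$ with the derivative of the log-likelihood in that direction. By Cauchy-Schwarz and Lemmas \ref{lem:hess} and \ref{lem:var}, $\Lambda(Q^c)^2\lesssim\Lambda(Q^c)\,x^\top I_jx$. Therefore
\[
\Lambda(Q^c)\lesssim x^\top I_jx\lesssim\Lambda(A^c)\lesssim\Lambda(Q^c).
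\]
All these quantities have the same order, which proves the theorem.

\subsubsection{Proof of Lemma \ref{lem:pl}}

Let $\bar x$ be the average of $x$ on $R_m$. Removing item $i$ from $R_m$ lowers the sum of squared deviations by $\frac m{m-1}(x_i-\bar x)^2$. Each item is removed with probability between $1/(Bm)$ and $B/m$. So, for $m\geq3$,
\[
\Big(1-\frac B{m-1}\Big)V_m\leq V_{m-1}\leq\Big(1-\frac1{Bm}\Big)V_m .
\]
A given pair in $R_m$ remains in $R_{m-1}$ with probability at least $1/(1+2B)$, so also $V_{m-1}\geq V_m/(1+2B)$. Use this lower bound for $m\leq2B+1$ and the displayed one for larger $m$. Multiplying gives \eqref{eq:decay}.

The upper bounds in the first part of \eqref{eq:sums} follow from \eqref{eq:decay} and $t_m\leq t_r\log(er/m)$. The terms with $m\geq r/2$ give the lower bound. In the second sum, every term with $m\geq\kappa/2$ has order $V_\kappa/\kappa$, and the sum over all $m$ has order $V_\kappa$.

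\subsubsection{Proof of Lemma \ref{lem:ext}}

(a) If $v_m\in F$ and $v_{m+1}\notin F$, the two nodes are incomparable. Exchanging them is a bijection onto the extensions in which $v_{m+1}\in F$, $v_m\notin F$, and the two nodes are incomparable. Subtracting these probabilities gives the formula.

\medskip
(b) Let $Y_v$ be the $\pi(v)$-th smallest of $\kappa$ independent uniform variables on $[0,1]$, drawn independently of $\pi$. The vector $Y$ is uniform on the order polytope $\{y\in[0,1]^P:y_v\geq y_{v'}\text{ if }v\succ v'\}$ \cite{Sta86}. So $Y_v$ has a log-concave density $\rho_v$. Such a nonnegative variable satisfies $\P[Y_v\leq\epsilon\,\E Y_v]\leq3\epsilon$ \cite[Lemma 4.4]{AK25}, and $\E[Y_v^B]\lesssim(\E Y_v)^B$ by the standard comparison of log-concave moments.

Since $\E[Y_v|\pi]=\pi(v)/(\kappa+1)$, the conditional Markov and Jensen inequalities give
\[
\P[\pi(v)\leq y]\leq2\,\P\Big[Y_v\leq\frac{2y}{\kappa+1}\Big]\leq\frac{12y}{h_v},\qquad\E[\pi(v)^B]\lesssim h_v^B .
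\]
By \eqref{eq:decay}, $\varphi_a(m)/\varphi_a(k)\lesssim(k/m)^{1-1/(2B)}+(m/k)^B$. Take $m=\pi(v)$ and $k=k_v\asymp h_v$. The right side then has bounded expectation, which proves the upper bound. For the lower bound, $\pi(v)\in[h_v/48,4h_v]$ with probability at least $1/2$, and on this event $\varphi_a(\pi(v))\asymp\varphi_a(k_v)$.

\medskip
(c) Consider the Markov chain that moves from $\pi$ to $\pi^m$ at rate $m^2$, with generator $\mathcal L$. It is symmetric and irreducible. The claim says that its spectral gap is at least $1/4$.

Join two extensions by an edge if they differ by exchanging the nodes at two heights $p<q$. Give this edge length $\sum_{p\leq m<q}m^{-3/2}$. Let $f$ be a nonconstant eigenfunction, with $\mathcal Lf=-\mu f$. Scale it so that its Lipschitz constant in the path metric is one. Choose an edge $(\pi,\pi')$ whose length equals $f(\pi)-f(\pi')$, and apply move $m$ to both endpoints.

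If $m\notin\{p-1,p,q-1,q\}$, the distance stays at most the length of the edge. If $m\in\{p-1,q\}$, it exceeds that length by at most $m^{-3/2}$, whether the move is allowed in one endpoint or in both. The exchanged nodes are incomparable with each other and with every node between them, so moves $p$ and $q-1$ are allowed in both endpoints. If $q>p+1$, each of these moves shortens the edge by $m^{-3/2}$. If $q=p+1$, move $p$ exchanges the endpoints and lowers $f(\pi)-f(\pi')$ by $2p^{-3/2}$. In all cases,
\begin{align*}
\mathcal Lf(\pi)-\mathcal Lf(\pi')&\leq\sqrt{p-1}-\sqrt p-\sqrt{q-1}+\sqrt q\\
&=\sum_{p\leq m<q}\big(\sqrt{m+1}-2\sqrt m+\sqrt{m-1}\big)\leq-\frac14\sum_{p\leq m<q}m^{-3/2}.
\end{align*}
The left side is $-\mu$ times the length of the edge, so $\mu\geq1/4$.

\subsubsection{Proof of Lemma \ref{lem:hess}}

Let $G(m)=\E[s(v_m)]$. Applying Lemma \ref{lem:ext}(a) to the level sets of $s$ shows that $G$ is nondecreasing. We have $\Phi=\E\sum_mG(m)u_{(m)}$, and ties have probability zero. Hence $\partial_i\Phi=\E[G(\sigma^{-1}(i))]=\E[T_i]$.

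For $i\neq i'$ and $m\geq2$, conditioning on $X_i=t$ gives
\begin{align}
\tau_{ii'}(m)&\equiv-\frac{\partial}{\partial\theta_{i'}}\P[\sigma^{-1}(i)\geq m]\nonumber\\
&=w_iw_{i'}\int_0^\infty te^{-(w_i+w_{i'})t}\,\P[\text{exactly $m-2$ clocks of $S\setminus\{i,i'\}$ exceed $t$}]\,dt.\label{eq:tau}
\end{align}
The rows of $\nabla^2\Phi$ sum to zero by shift invariance. So it is the Laplacian with weights $\sum_{m\geq2}(G(m)-G(m-1))\tau_{ii'}(m)$.

Formula \eqref{eq:tau} can be written as $\tau_{ii'}(m)=w_{i'}\E[X_i;\ \sigma(m)=i,\ i'\in R_m]$. Given $\sigma$, the mean of $X_{\sigma(m)}$ is $\sum_{r\geq m}(\sum_{l\in R_r}w_l)^{-1}$. This has the order of
\[
z_m\equiv\sum_{r=m}^\kappa\frac1r\asymp t_m\,\frac{\kappa-m+1}\kappa .
\]
Thus $\tau_{ii'}(m)\asymp z_m\P[i,i'\in R_m]/m$, and
\begin{equation}\label{eq:hessform}
x^\top\nabla^2\Phi\,x\asymp\sum_{r\geq2}\big(G(r)-G(r-1)\big)z_rV_r .
\end{equation}
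Write $G=g_U-G_D$, where $G_D(m)=\E[|s(v_m)|;\ v_m\in D]$ is nonincreasing. We show that the two parts contribute amounts of order $\Lambda(U)$ and $\Lambda(D)$ to \eqref{eq:hessform}.

\medskip
{\em The up-set $U$.} Assume $U\neq\emptyset$, and let $\delta_r=g_U(r)-g_U(r-1)$, with $g_U(0)=0$. The numbers $p_r=\delta_r(\kappa-r+1)/|U|$ sum to one, and
\[
\sum_rp_r\frac{\kappa+r}2=\frac1{|U|}\sum_{v\in U}h_v\geq0.59(\kappa+1).
\]
So $\sum_rp_r(r-1)\geq0.18\kappa$, and the indices with $r-1\geq0.09\kappa$ have total weight at least $0.09$. By Lemma \ref{lem:pl}, $z_rV_r\lesssim(\kappa-r+1)V_\kappa/\kappa$ for all $r$, and the reverse bound holds for those indices. By \eqref{eq:profile},
\[
\sum_{r\geq2}\delta_rz_rV_r\asymp|U|V_\kappa/\kappa\asymp\Lambda(U).
\]

{\em The down-set $D$.} Now let $\delta_r=G_D(r-1)-G_D(r)\geq0$ for $2\leq r\leq\kappa$. No node of $D$ is maximal, so $G_D(m)=\sum_{r>m}\delta_r$. Since $|s(v)|\asymp t_{k_v}$ on $D$, Lemmas \ref{lem:pl} and \ref{lem:ext}(b) give
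\[
\sum_r\delta_rt_rV_r\asymp\sum_mG_D(m)\varphi_1(m)=\sum_{v\in D}|s(v)|\,\E[\varphi_1(\pi(v))]\asymp\Lambda(D).
\]
We always have $z_r\lesssim t_r$, and $z_r\asymp t_r$ when $\kappa-r+1>\kappa/20$. It therefore remains to prove
\begin{equation}\label{eq:topgap}
V_\kappa\sum_{r:\,\kappa-r+1\leq\kappa/20}\delta_r\;\lesssim\;\sum_r\delta_rz_rV_r .
\end{equation}
This is where the buffer layer $Q$ is used.

Let $Y$ be as in the proof of Lemma \ref{lem:ext}(b). We claim that, for $0<y<1$,
\begin{equation}\label{eq:sumrule}
\sum_{v'\in P}\Cov\big(Y_{v'},\I\{Y_v>y\}\big)=\frac{y(1-y)}2\rho_v(y).
\end{equation}
The sum $\sum_{v'}Y_{v'}$ is the sum of the $\kappa$ underlying uniform variables and is independent of $\pi$. We may thus condition on $\pi(v)=m$. A given uniform variable $\xi$ affects the event $\{Y_v>y\}$ exactly when $m-1$ of the others are below $y$. In that case the event is $\{\xi>y\}$, whose indicator has covariance $y(1-y)/2$ with $\xi$. Finally, $\kappa\,\P[{\rm Bin}(\kappa-1,y)=m-1]$ is the density of the $m$-th order statistic at $y$. This proves \eqref{eq:sumrule}.

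The order polytope is closed under coordinatewise minima and maxima. By the FKG inequality, increasing functions of $Y$ are nonnegatively correlated, so every term in \eqref{eq:sumrule} is nonnegative. Let $v\in D$, and choose $v'\in Q$ with $v'\succ v$. Neither node is in $U$, so $\E Y_v$ and $\E Y_{v'}$ are at most $0.61$. Both coordinates exceed $0.9$ on the event $\{Y_v>0.9\}$. Keeping only these two terms of \eqref{eq:sumrule} at $y=0.9$ gives $0.045\,\rho_v(0.9)\geq0.58\,\P[Y_v>0.9]$. Hence
\begin{equation}\label{eq:tail}
\rho_v(0.9)\geq12.5\,\P[Y_v>0.9]\qquad\text{for all }v\in D .
\end{equation}

Let $\zeta_r\sim{\rm Beta}(\kappa-r+1,r-1)$, which has mean $(\kappa-r+1)/\kappa$. Summing the densities of the order statistics gives
\[
\sum_{v\in D}|s(v)|\rho_v(y)=\kappa\sum_r\delta_r\P[{\rm Bin}(\kappa-1,y)\leq r-2]=\kappa\sum_r\delta_r\P[\zeta_r<1-y].
\]
So \eqref{eq:tail} implies $\sum_r\delta_r\P[\zeta_r<0.1]\geq12.5\sum_r\delta_r\E[(0.1-\zeta_r)_+]$. This rearranges to
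\[
\sum_r\delta_r\P[\zeta_r<0.1]\leq50\sum_r\delta_r\E[\zeta_r;\ \zeta_r<0.1].
\]
On the left, $\P[\zeta_r<0.1]\geq1/2$ when $\kappa-r+1\leq\kappa/20$, by Markov's inequality. On the right, the formula for Beta moments and \eqref{eq:decay} give
\[
\E[\zeta_r;\ \zeta_r<0.1]\lesssim\E\big[\zeta_r(1-\zeta_r)^{\lceil B\rceil}\big]\lesssim\frac{\kappa-r+1}\kappa\Big(\frac r\kappa\Big)^B\lesssim\frac{z_rV_r}{V_\kappa}.
\]
This proves \eqref{eq:topgap}.

\subsubsection{Proof of Lemma \ref{lem:var}}

Write $\<x,T\>=\sum_ma_mx_{\sigma(m)}$, where $a_m=s(v_m)$ depends only on $\pi$. Define
\[
W_m=\sum_{i\in R_m}w_i,\qquad\mu_m=\frac1{W_m}\sum_{i\in R_m}w_ix_i,\qquad\xi_m=x_{\sigma(m)}-\mu_m .
\]
As the ranking is revealed from the top, the $\xi_m$ are martingale differences, and $\E\xi_m^2\leq B\varphi_0(m)$. Direct calculation gives
\begin{equation}\label{eq:mu}
x_{\sigma(m+1)}-\mu_m=\frac{W_{m+1}}{W_m}\xi_{m+1},\qquad\mu_{m+1}-\mu_m=\frac{w_{\sigma(m+1)}}{W_m}\xi_{m+1}.
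\end{equation}
We will also use $\varphi_0(m+1)\asymp\varphi_0(m)$.

\medskip
{\em The variance given $\pi$.} The sum $\sum_ma_m\xi_m$ has variance $\sum_ma_m^2\E\xi_m^2$. For $M=\sum_ma_m\mu_m$, we use the Efron-Stein inequality in the form $\Var M\leq\sum_i\E(M-M^{(i)})^2$, where $M^{(i)}$ is computed with $X_i$ set to zero. This moves item $i$ to the top. For $\sigma^{-1}(i)\leq m<\kappa$, it replaces $i$ by $\sigma(m+1)$ in $R_m$, and it leaves the other sets unchanged. By \eqref{eq:mu},
\[
|M-M^{(i)}|\lesssim\sum_{\sigma^{-1}(i)\leq m<\kappa}\frac{|a_m\xi_{m+1}|}m+\sum_m\I\{i\in R_m\}\frac{|a_m||x_i-\mu_m|}m .
\]
Hardy's inequality states that $\sum_r(\sum_{m\geq r}y_m/m)^2\leq4\sum_my_m^2$. So the squares of the first sum, added over $i$, total at most $4\sum_ma_m^2\xi_{m+1}^2$.

Let $\cF_m$ be generated by $R_\kappa,\ldots,R_m$, and put $\chi_{i,m}=|a_m\xi_m|\,\I\{\sigma(m)=i\}$. The second sum is at most $B\sum_m\E[\chi_{i,m}|\cF_m]$. The dual form of Doob's maximal inequality gives
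\[
\E\Big(\sum_m\E[\chi_{i,m}|\cF_m]\Big)^2\leq4\,\E\Big(\sum_m\chi_{i,m}\Big)^2 .
\]
For each $i$, at most one $\chi_{i,m}$ is nonzero. So the right sides add up to $4\sum_ma_m^2\E\xi_m^2$. Altogether,
\[
\Var(\<x,T\>\,|\,\pi)\lesssim\sum_ma_m^2\varphi_0(m).
\]

{\em The variance of the conditional mean.} The conditional mean is $f(\pi)=\sum_ma_m\E\mu_m$. By \eqref{eq:mu}, $(\E\mu_{m+1}-\E\mu_m)^2\lesssim\varphi_0(m)/m^2$. Hence
\[
m^2\big(f(\pi^m)-f(\pi)\big)^2\lesssim(a_m^2+a_{m+1}^2)\varphi_0(m),
\]
and Lemma \ref{lem:ext}(c) gives $\Var f(\pi)\lesssim\sum_m\E[a_m^2]\varphi_0(m)$.

Adding the two parts and applying Lemma \ref{lem:ext}(b),
\[
\Var\<x,T\>\lesssim\sum_vs(v)^2\,\E[\varphi_0(\pi(v))]\lesssim\sum_{v\notin Q}t_{k_v}^2\varphi_0(k_v)=\Lambda(Q^c).
\]

\subsubsection{Proof of Lemma \ref{lem:fisher}}

We will reveal the clocks of all items placed outside $A$. Clocks contain more information than rankings, so we first use the invariance of rankings under a common change of time.

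\medskip
{\em Step 1: a change of time.} Define
\[
M(t)=\sum_{i\in S}e^{-w_it},\qquad f(t)=\frac1{M(t)}\sum_{i\in S}e^{-w_it}x_i,\qquad\cV(t)=\sum_{i\in S}e^{-w_it}(x_i-f(t))^2 .
\]
Differentiation and Cauchy-Schwarz give $-B\cV\leq\cV'\leq-\cV$ and $M(f')^2\leq B^2\cV$. Also $\cV(0)=V_\kappa$. Put
\[
\psi_i(t)=(x_i-f(t))(1-w_it)-tf'(t).
\]
The function $w_ie^{-w_it}\psi_i(t)$ is the derivative of $w_it(x_i-f(t))e^{-w_it}$, so $\E\psi_i(X_i)=0$. Moreover,
\begin{equation}\label{eq:psi}
\sum_iw_ie^{-w_it}\psi_i(t)^2\lesssim(1+t)^2\cV(t).
\end{equation}

The derivative of the log-likelihood of the filling in direction $x$ is the conditional mean of $\sum_ix_i(1-w_iX_i)$ given the filling. The vector field $(X_if(X_i))_i$ is tangent to every wall $X_i=X_{i'}$ and $X_i=0$. Multiply it by the joint density of the clocks, and apply the divergence theorem on the region of each ranking. This gives
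\[
\E\Big[\sum_i\big((1-w_iX_i)f(X_i)+X_if'(X_i)\big)\,\Big|\,\sigma\Big]=0 .
\]
So the derivative of the log-likelihood is also the conditional mean of $\sum_i\psi_i(X_i)$.

\medskip
{\em Step 2: revealing clocks.} Abbreviate $\psi_i=\psi_i(X_i)$. Let $\cF$ be generated by the filling and the clocks of the items placed outside $A$. The joint density of the filling and the clocks is a constant times the product density, restricted to consistent pairs. Since $A$ is an antichain, the remaining clocks are independent given $\cF$, and each is restricted to an interval. The variables $\bar\psi_i=\E[\psi_i|\cF]$ therefore satisfy $\E[\bar\psi_i\bar\psi_{i'}]=\E[\psi_i\psi_{i'}]=0$ for $i\neq i'$. By Jensen's inequality,
\[
x^\top I_jx\leq\sum_i\E\bar\psi_i^2 .
\]
Let $g=g_{A^c}$. The event that item $i$ is placed outside $A$ contributes $\E[\psi_i^2g(\sigma^{-1}(i))]$ to this sum.

\medskip
{\em Step 3: the items in $A$.} The {\em window} of a node in $\pi$ is the interval of heights to which it can be moved while the other nodes keep their relative order. For an interval $J\subseteq[\kappa]$ and $m\in J$, let
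\[
\nu(J)=\P[v_m\in A\text{ and the window of $v_m$ is }J].
\]
Moving the node within its window is a bijection, so $\nu(J)$ does not depend on $m\in J$.

Since $A$ is maximal, its complement is the disjoint union of the up-set $A^+$ of nodes above some member of $A$ and the down-set $A^-$ of nodes below some member. If $v_r\in A$ has a window with upper end $r<\kappa$, then $v_{r+1}\succ v_r$, and so $v_{r+1}\in A^+$. Lemma \ref{lem:ext}(a) gives
\[
\sum_{J:\,\max J=r}\nu(J)\leq g_{A^+}(r+1)-g_{A^+}(r).
\]
Sum this over $r<m$, and argue symmetrically with $A^-$. We obtain
\begin{equation}\label{eq:window}
\sum_{J\not\ni m}\nu(J)\leq g(m)\qquad\text{for every }m .
\end{equation}

Fix $i$ and condition on all other clocks, writing $\P_i$ and $\E_i$ for the remaining randomness. Identify $J$ with the event $\{\sigma^{-1}(i)\in J\}$. Item $i$ is placed at a node of $A$ with window $J$ with probability $\nu(J)\P_i[J]$. In that case its clock is restricted exactly to $J$, so $\bar\psi_i=\E_i[\psi_i|J]$. The contribution to $\E_i\bar\psi_i^2$ is
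\[
\sum_J\nu(J)\,\frac{\E_i[\psi_i;J]^2}{\P_i[J]}.
\]
If $\P_i[J]\geq1/2$, use $\E_i[\psi_i;J]=-\E_i[\psi_i;J^c]$ and Cauchy-Schwarz to bound the fraction by $\E_i[\psi_i^2;J^c]$. By \eqref{eq:window}, these windows contribute at most $\E_i[\psi_i^2g(\sigma^{-1}(i))]$.

If $\P_i[J]<1/2$, the fraction is at most $\E\psi_i^2$, and $\P_i[J^c,\ X_i\leq2]\geq1/2-e^{-2}>1/3$. By \eqref{eq:window}, the total weight $\nu$ of these windows is at most $3\,\E_i[g(\sigma^{-1}(i));\ X_i\leq2]$. Consequently,
\begin{equation}\label{eq:fisher}
x^\top I_jx\leq2\sum_i\E\big[\psi_i^2g(\sigma^{-1}(i))\big]+3\sum_i\E[\psi_i^2]\;\E\big[g(\sigma^{-1}(i));\ X_i\leq2\big].
\end{equation}

{\em Step 4: from times to heights.} By \eqref{eq:profile}, it suffices to bound the right side of \eqref{eq:fisher} by $C\sum_mg(m)\varphi_2(m)$. Both expressions are linear in $g$, and $g=g_{A^+}+g_{A^-}$ is a nonnegative combination of the indicators $\I\{m>\kappa-r\}$ and $\I\{m\leq r\}$. So let $g$ be one of these indicators, and put
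\[
p(t)=\max_i\E[g(\sigma^{-1}(i))\,|\,X_i=t].
\]
By \eqref{eq:psi}, $\sum_i\E\psi_i^2\lesssim\cV(0)$, and $\cV(0)\asymp\cV(t)$ for $t\leq2$. Both terms of \eqref{eq:fisher} are thus at most a constant times
\[
\mathcal I=\int_0^\infty(1+t)^2\cV(t)p(t)\,dt .
\]
By \eqref{eq:sums}, we need $\mathcal I\lesssim rV_\kappa/\kappa$ for the first indicator and $\mathcal I\lesssim t_r^2V_r$ for the second.

Take $g(m)=\I\{m>\kappa-r\}$. If $r>\kappa/2$, use $p\leq1$. Otherwise, $p(t)$ is at most the probability that the $r$-th smallest of $\kappa-1$ rate-one exponentials exceeds $t$. Hence $\int p\leq\sum_{l=1}^r1/(\kappa-l)\leq2r/\kappa$. The claim follows because $(1+t)^2\cV(t)\lesssim V_\kappa$.

Take $g(m)=\I\{m\leq r\}$. We may assume $r\geq2$, since $V_1=V_2$. Define $t_*$ by $M(t_*)=r/4$. Then $t_*\leq\log(4\kappa/r)\lesssim t_r$. For $t\leq t_*$ we have $M(t)\geq re^{t_*-t}/4$. Item $i$ has height at most $r$ only if at most $r-1$ other clocks exceed its own. The Chernoff bound therefore gives
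\[
p(t)\leq\min\{1,e^{r-M(t)/2}\}\leq\exp\big(1-e^{t_*-t}/8\big)\qquad(t\leq t_*).
\]
We have $\cV(t)\leq e^{B(t_*-t)}\cV(t_*)$ for $t\leq t_*$, and $\cV(t)\leq e^{t_*-t}\cV(t_*)$ for $t\geq t_*$. So $\mathcal I\lesssim t_r^2\cV(t_*)$.

Finally, fix a pair $i,i'$. By Markov's inequality, at most $r-2$ other clocks exceed $t_*$ with probability at least $1/2$. Hence $\P[i,i'\in R_r]\geq\frac12e^{-(w_i+w_{i'})t_*}$. This gives $V_r\geq M(t_*)\cV(t_*)/(2r)=\cV(t_*)/8$, and completes the proof.

\subsubsection{Proof of Lemma \ref{lem:anti}}

Let $Q'=Q\setminus A$. Then $A^c\subseteq D\cup U\cup Q'$, and $U\cup Q'$ is an up-set. By \eqref{eq:profile}, it suffices to show that $|Q'|V_\kappa/\kappa\lesssim\Lambda(Q^c)$.

Let $F$ be the smallest up-set containing $A\setminus Q$. Since $A$ is an antichain, $F\cap A=A\setminus Q$, and so $F\cap Q\subseteq Q'$. Since $|Q|\leq|A|$,
\[
|F\cap Q|\leq|Q'|\leq|A\setminus Q|\leq|F\setminus Q| .
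\]
By Lemma \ref{lem:ext}(a), the expected number of nodes of $F$ with height above $\kappa/4$ is at least $3|F|/4$. At most $|F|/2$ nodes of $F$ lie in $Q$. Therefore $\sum_{m>\kappa/4}g_{Q^c}(m)\geq|F|/4\geq|Q'|/4$. For these $m$ we have $\varphi_2(m)\asymp V_\kappa/\kappa$, so \eqref{eq:profile} gives the claim.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf_upper}

Let $H(\theta)=\sum_j\nabla^2\Phi_j(\theta)$, and let $H=H(\theta^*)$ have edge weights $\omega_e$. Put $\varepsilon_j=T_j-\E T_j$ and $\varepsilon=\sum_j\varepsilon_j$. The vectors $\varepsilon_j$ are independent and orthogonal to $\one$, and $\|\varepsilon_j\|_\infty\lesssim\log d$. By Theorem \ref{thm:info},
\[
\Cov(\varepsilon)\lesssim H\asymp L(\theta^*)\asymp I(\theta^*).
\]
Changing only the constants, we may take $\lambda=\lambda_2(H)$. We need two lemmas.

\begin{lemma}\label{lem:stable}
For $\theta,\theta'\in\Omega_{b+1}$, corresponding edge weights of $H(\theta)$ and $H(\theta')$ differ by a factor of at most $\exp(C\|\theta-\theta'\|_\infty\log d)$.
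\end{lemma}

\begin{lemma}\label{lem:norm}
There is a norm $\|\cdot\|_*\geq\|\cdot\|_\infty$, depending only on $H$, with the following properties.

\noindent(a) If $E$ is a signed Laplacian whose weights are at most $\eta\omega_e$ in absolute value, then
\[
\|H^\dagger Ef\|_*\lesssim\eta(\log d)^{3/2}\|f\|_*\qquad\text{for all }f .
\]
(b) The vector $\Delta_0=H^\dagger\varepsilon$ satisfies, for all $y>0$,
\[
\P[\|\Delta_0\|_*\geq y]\leq4d\exp\Big(-\frac{c\lambda y^2}{1+y\log^2d}\Big).
\]
\end{lemma}

Consider the event $\|\Delta_0\|_*\leq c_0(\log d)^{-5/2}$, where $c_0$ is a small constant. Since $\lambda\geq C\log^7d$, part (b) shows that it fails with probability $O(\lambda^{-2})$. Integrating the same tail bound gives $\E\|\Delta_0\|_*^4\lesssim(\log d/\lambda)^2$.

On this event, take $\Delta\perp\one$ with $\|\Delta\|_*\leq2\|\Delta_0\|_*$. Then $\theta^*+\Delta\in\Omega_{b+1}$. Let $E_\Delta=\int_0^1H(\theta^*+y\Delta)\,dy-H$. By Lemma \ref{lem:stable}, part (a) applies to $E_\Delta$ with $\eta\lesssim\|\Delta\|_\infty\log d$. Hence
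\[
\|H^\dagger E_\Delta\Delta\|_*\leq C(\log d)^{5/2}\|\Delta_0\|_*^2\leq\|\Delta_0\|_* .
\]
The continuous map $\Delta\mapsto\Delta_0-H^\dagger E_\Delta\Delta$ thus sends this ball into itself. By Brouwer's theorem it has a fixed point, which satisfies $(H+E_\Delta)\Delta=\varepsilon$. This equation says that the gradient of the objective in \eqref{eq:est} vanishes at $\theta^*+\Delta$. The objective is strictly convex on $\Omega_{b+1}$, so $\widehat\theta=\theta^*+\Delta$, and
\[
\|\widehat\theta-\theta^*-\Delta_0\|_\infty\lesssim(\log d)^{5/2}\|\Delta_0\|_*^2 .
\]
The square of the right side has expectation $O(\log^7d/\lambda^2)$. Off the event, $\|\widehat\theta-\theta^*\|_\infty\leq2b+1$. Since $\E\|\Delta_0\|_2^2\lesssim\Tr(H^\dagger)$ and $\E\|\Delta_0\|_\infty^2\lesssim\log d/\lambda$, both bounds in \eqref{eq:upper} follow.

For the running time, Lemma \ref{lem:stable} shows that the objective is $\mu$-strongly convex on $\Omega_{b+1}$ with $\mu\geq d^{-C}\lambda$. Simulating one ranking and one linear extension per user takes expected polynomial time. It gives an unbiased gradient of norm at most $\Gamma=Cn\sqrt d\log d$. Projected stochastic gradient descent reaches mean squared distance $\epsilon$ from the minimizer in $O((\Gamma^2/\mu^2+d)/\epsilon)$ steps \cite{NJLS09}.

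\subsubsection{Proof of Lemma \ref{lem:stable}}

It suffices to prove the claim for each $\tau_{ii'}(m)$ in \eqref{eq:tau}. By subdividing the segment, we may assume $\delta=\|\theta-\theta'\|_\infty\leq1$. Replace $b$ by $b+1$, so that both sets of rates lie in $[1,B]$.

Among the $\kappa-2$ clocks other than $i,i'$, let $R$ index the $m-2$ largest. Let $X_*$ be the next largest, with $X_*=0$ if $m=\kappa$. Put $a=w_i+w_{i'}$ and $W=a+\sum_{l\in R}w_l\geq m$. Given $(X_*,R)$, the variables $X_l-X_*$ for $l\in R$ are independent exponentials with their original rates. Hence $\tau_{ii'}(m)=w_iw_{i'}\E\chi$, where
\[
\chi=\int_0^\infty(X_*+y)e^{-aX_*-Wy}\,dy=e^{-aX_*}\Big(\frac{X_*}W+\frac1{W^2}\Big).
\]

Couple the two models by $X_l'=X_le^{\theta_l-\theta_l'}$, and use primes for the quantities at $\theta'$. Both $a$ and $X_*$ change by a factor of at most $e^\delta$. Let $K=|R\setminus R'|$, so that $W'\leq e^\delta W+BK$. An index $l$ can leave $R$ only if $X_l\leq e^{2\delta}X_*$. Therefore $\E[K|X_*,R]\lesssim m\delta X_*$, and
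\[
\chi'\geq\chi\exp\big(-C(\delta+\delta X_*+K/m)\big).
\]
Let $\widetilde\E$ denote expectation under the law with density $\chi/\E\chi$. As $\chi$ is a function of $(X_*,R)$, Jensen's inequality gives
\[
\log(\E\chi'/\E\chi)\geq-C\delta(1+\widetilde\E X_*).
\]
We have $\chi\leq e^{-X_*}$ and $\E\chi\geq(B\kappa)^{-2}e^{-2B\E X_*}$, where $\E X_*\leq\log(e\kappa)$. So
\[
\widetilde\E X_*\leq\log\widetilde\E e^{X_*}\leq\log(1/\E\chi)\lesssim\log d .
\]
This proves one direction of the claim. Exchanging $\theta$ and $\theta'$ gives the other.

\subsubsection{Proof of Lemma \ref{lem:norm}}

The matrix $K=\lambda(H+\lambda\,{\rm Id})^{-1}$ is symmetric and stochastic, and has spectral norm at most $1/2$ on $\one^\perp$. For $y\perp\one$, this gives $\|K^ry\|_\infty\leq\min\{1,2^{-r}\sqrt d\}\|y\|_\infty$. Now write $y=\sum_{r\geq0}K^r({\rm Id}-K)y$, and note that ${\rm Id}-K=KH/\lambda$. We obtain
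\begin{equation}\label{eq:sup}
\|y\|_\infty\lesssim\log d\;\|({\rm Id}-K)y\|_\infty,\qquad\|H^\dagger y\|_\infty\lesssim\frac{\log d}\lambda\|y\|_\infty .
\end{equation}

For a vector $f$ and an oriented edge, let $\partial f$ and $\bar f$ be the difference and the average of its values at the two ends. Products and logarithms of vectors are taken coordinatewise. For an item $i$, let $q=(Ke_i+\one/d)/\lambda$, and define
\[
[f]_i^2=\sum_e\omega_e\,\bar q\,(\partial f)^2,\qquad\|f\|_*=\|f\|_\infty+\max_i[f]_i .
\]
The entries of $q$ lie in $[1/(\lambda d),2/\lambda]$ and sum to $2/\lambda$. The vector $Hq=e_i-Ke_i$ is a difference of two probability vectors. Since the logarithmic mean is at most the arithmetic mean,
\begin{equation}\label{eq:entropy}
\sum_e\omega_e\frac{(\partial q)^2}{\bar q}\leq\<Hq,\log q\>\leq\log(2d).
\end{equation}
The product rule $\partial(qf)=\bar q\,\partial f+\bar f\,\partial q$ gives
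\begin{equation}\label{eq:energy}
[f]_i^2=\<qf,Hf\>-\tfrac12\<Hq,f^2\>\leq\<qf,Hf\>+\|f\|_\infty^2 .
\end{equation}

(a) Let $y=H^\dagger Ef$, so that $Hy=Ef$. By Cauchy-Schwarz and \eqref{eq:entropy},
\[
|(({\rm Id}-K)y)_i|=|\<q,Ef\>|\leq\eta[f]_i\sqrt{\log(2d)} .
\]
So \eqref{eq:sup} gives the required bound on $\|y\|_\infty$. By \eqref{eq:energy}, the product rule and \eqref{eq:entropy},
\[
[y]_i^2\leq\eta[f]_i\Big([y]_i+\|y\|_\infty\sqrt{\log(2d)}\Big)+\|y\|_\infty^2 .
\]
Hence $[y]_i\lesssim\eta[f]_i\sqrt{\log d}+\|y\|_\infty$, which proves (a).

\medskip
(b) We have $\Cov(\Delta_0)\lesssim H^\dagger$, so each coordinate of $\Delta_0$ has variance $O(1/\lambda)$. As $[\cdot]_i^2$ is a positive semidefinite quadratic form, the identity in \eqref{eq:energy} gives
\[
\E\big([\Delta_0]_i^2\big)\lesssim\sum_lq_l(HH^\dagger)_{ll}-\frac12\sum_l(Hq)_lH^\dagger_{ll}\leq\frac3\lambda .
\]
By \eqref{eq:sup}, $\|H^\dagger\varepsilon_j\|_\infty\lesssim\log^2d/\lambda$. By \eqref{eq:energy},
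\[
[H^\dagger\varepsilon_j]_i^2\leq\frac2\lambda\|H^\dagger\varepsilon_j\|_\infty\|\varepsilon_j\|_\infty+\|H^\dagger\varepsilon_j\|_\infty^2\lesssim\frac{\log^4d}{\lambda^2}.
\]
We now use Bernstein's inequality in Hilbert space \cite{Pin94}. If independent centered vectors have norms at most $M$ and total second moment at most $v$, their sum has norm at least $y$ with probability at most $2\exp(-y^2/(2v+2My))$. Apply this to the $d$ coordinates and the $d$ seminorms $[\cdot]_i$ of $\Delta_0=\sum_jH^\dagger\varepsilon_j$, and take a union bound.

\subsection{Proof of Theorem \ref{thm:lower}}

Draw the coordinates of $\vartheta-\theta^\circ$ independently from the density proportional to $\cos^2(\pi y/\delta)$ on $[-\delta/2,\delta/2]$. This prior has Fisher information $(4\pi^2/\delta^2)\,{\rm Id}$. Let $\theta$ be the projection of $\vartheta$ onto $\one^\perp$. It gives the same law for the data, and $\|\theta-\theta^\circ\|_\infty\leq\delta$.

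By Lemma \ref{lem:stable} and Theorem \ref{thm:info}, the latter applied with $b+1$, we have $I(\theta)\lesssim L(\theta^\circ)$. The van Trees inequality \cite{GL95} bounds the Bayes risk in a unit direction $x\perp\one$:
\[
\E\<x,\widetilde\theta-\theta\>^2\geq\frac1{\E[x^\top I(\theta)x]+4\pi^2/\delta^2}.
\]
Sum this over an orthonormal eigenbasis of $L(\theta^\circ)$ on $\one^\perp$.

\subsection{Proof of Corollary \ref{cor:minimax}}

{\em Upper bound.} By \eqref{eq:decay}, $V_k/k\gtrsim(k/\kappa)^{B-1}V_\kappa/\kappa$. Hence $L(\theta)\gtrsim\bar L$ on $\Omega_b$, and $\lambda\gtrsim\alpha N/d$. Theorem \ref{thm:upper} applies, and both terms of its $\ell_2$ bound are $O(d/\lambda)$.

\medskip
{\em Lower bound.} Let $\delta=\min\{b,1\}/(2\log d)$. Choose uniformly at random $\lfloor d/2\rfloor$ strong items with $\theta_i^\circ=b-\delta$, and $\lfloor d/2\rfloor$ weak items with $\theta_i^\circ=-(b-\delta)$. Give any remaining item utility zero. Normalize the weak rate to one. The strong rate is then $B'=e^{2(b-\delta)}=B-O(1/\log d)$.

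Consider an offering of size $\kappa$ with $r$ weak items. If $k\leq r$, a strong item can belong to $R_k$ only if its clock exceeds the $k$-th largest weak clock. This has probability $\E[\zeta^{B'}]\lesssim(k/r)^{B'}$, where $\zeta\sim{\rm Beta}(k,r+1-k)$. The same bound is trivial if $k>r$. By Hoeffding's inequality, $r\geq\kappa/4$ except with probability $e^{-c\kappa}\lesssim\kappa^{-B}$. Averaged over the choice of $\theta^\circ$, the expected number of strong items in $R_k$ is therefore $O(\kappa(k/\kappa)^B)$.

By the definition of the comparison graph,
\[
(L_j(\theta^\circ))_{ii}\leq\sum_{v\notin A_j}\frac{\log^2(e\kappa_j/k_v)}{k_v}\,\P_{\theta^\circ}[i\in R_{j,k_v}].
\]
So, for some choice of $\theta^\circ$, the principal submatrix of $L(\theta^\circ)$ on the strong items has trace $O(N)$. At least half of its eigenvalues are $O(N/d)$. If $d\geq8$, interlacing shows that at least $cd$ of $\lambda_2(L(\theta^\circ)),\ldots,\lambda_d(L(\theta^\circ))$ are $O(N/d)$. If $d<8$, the same holds because $\Tr\,L(\theta^\circ)\lesssim N$. The $\delta$-neighborhood of $\theta^\circ$ in $\one^\perp$ lies in $\Omega_b$, and $\delta^{-2}\lesssim N/d$. Theorem \ref{thm:lower} now gives the bound $d^2/N$.

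\medskip
{\em Minimal nodes forming a maximum antichain.} In this case $P_j\setminus A_j$ is an up-set. By Lemma \ref{lem:ext}(a), its mean heights average at least $\kappa_j/2$, so at least a third of them exceed $\kappa_j/4$. Each term of \eqref{eq:ell} is bounded, and hence $\ell_j\asymp\kappa_j-|A_j|$. By \eqref{eq:profile} and Theorem \ref{thm:info}, $H(\theta)\asymp\bar L$ throughout $\Omega_{b+1}$, and $\Cov(\varepsilon)\lesssim\bar L$.

Put $\Delta=\widehat\theta-\theta^*$. Comparing the objective at $\widehat\theta$ and at $\theta^*$ gives $\Delta^\top\bar L\Delta\lesssim\<\varepsilon,\Delta\>$. By Cauchy-Schwarz,
\[
\E[\Delta^\top\bar L\Delta]\lesssim\E[\varepsilon^\top\bar L^\dagger\varepsilon]\lesssim d .
\]
Dividing by $\lambda_2(\bar L)=\alpha N/(d-1)$ completes the proof.

\end{document}
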